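# Non-Monotone Adaptive Submodular Maximization in Linear Time: A Short Proof via Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a non-monotone adaptive submodular function over $n$ items under a cardinality constraint $k$. Tang (2021) proved, without assuming pointwise submodularity, that adaptive random greedy is a $1/e$ approximation, and that a sampling variant is a $1/e-\epsilon$ approximation with $O(n\epsilon^{-2}\log\epsilon^{-1})$ value oracle queries. We give one short, self-contained proof of both results. Its main step is that a bound on the loss caused by one random item passes from the utility to the optimal value function, because selections commute. Policy concatenation is then unnecessary, and the sampling variant needs only an additional variance bound. The proof also lowers the query bound to $n/(4\epsilon^2)+k$ and recovers Tang's results for the monotone case.

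## 1. Introduction

Greedy selection is the basic tool for maximizing a submodular function under a cardinality constraint. In the non-adaptive setting, Nemhauser et al. (1978) prove the ratio $1-1/e$ for monotone functions. For non-monotone functions, Buchbinder et al. (2014) obtain $1/e$ by repeatedly choosing at random among the $k$ best items. Both algorithms make $O(nk)$ queries. Searching only a random sample in each round makes the number of queries linear in $n$ at a loss of $\epsilon$ in the ratio. Mirzasoleiman et al. (2015) show this for monotone functions, and Buchbinder et al. (2017) for general ones.

In the adaptive setting of Golovin and Krause (2011a), selecting an item reveals its random state, and later choices may depend on it. A physician, for example, chooses each test after seeing the earlier results. Gotovos et al. (2015) carry the ratio $1/e$ over to this setting for functions that are both adaptive submodular and pointwise submodular, meaning submodular under each fixed realization. Tang (2021) removes the second assumption and also adapts the linear-time algorithm.

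Tang's proof is the simplest earlier one that we know, and the generalization by Tang and Yuan (2022) follows the same plan. It concatenates the optimal policy with each prefix of the greedy policy and conditions on the observations of both. One induction bounds the utility of these concatenations, and a second bounds the utility of the greedy policy. The linear-time result repeats these steps and imports two lemmas of Buchbinder et al. (2017): a concentration estimate, and the monotonicity of selection probabilities in the rank. These are then combined by Chebyshev's sum inequality.

**Our contributions.** We prove both theorems, for the same policies and under the same hypothesis, with two simplifications.

1. We compare the policy with the optimal *value* at its own current observation. The lemma on concatenated policies is replaced by a one-line consequence of the Bellman recursion (Lemma 2), which does not use submodularity. One potential function then gives the ratio for both policies. No joint history of two policies appears.
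2. We replace the two imported sampling lemmas and the sum inequality by an averaging step and a variance bound (Lemma 4). This also removes the factor $\log\epsilon^{-1}$.

The complete proof is in Sections 3 and 4, and it invokes no earlier result on submodular functions. Sections 5 and 6 derive the monotone results from the same lemmas.

Several ingredients are inherited. Lemma 1 is a standard estimate of Golovin and Krause (2011a). Inequality (4) is Tang's one-step estimate, an adaptive form of the sampling lemmas of Feige et al. (2011) and Buchbinder et al. (2014). The coefficients of our potential come from the recurrence in the latter paper. The two conditions of Lemma 3 underlie the analysis of Buchbinder et al. (2017), and Kulik et al. (2026) state analogous conditions for a non-adaptive swap process. Propagating an inequality through a Bellman recursion is a familiar method (Smith and McCardle 2002). Lemma 4 extends the symmetry argument of Mirzasoleiman et al. (2015), and truncated means like the one it uses occur in correlation gap bounds (Yan 2011).

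## 2. Preliminaries

### 2.1. Items and States

Let $E$ be a set of $n$ items and $O$ a set of states. The random realization $\Phi:E\to O$ has a known discrete distribution, under which the states may be correlated.

A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)\subseteq E$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. An inequality between functions of $\psi$, written without an argument, is asserted at every $\psi$.

The utility is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$, and each $f(S,\Phi)$ has finite mean. The value of stopping at $\psi$ is
$$F(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi]\ge0.$$

### 2.2. Policies and Value Functions

A *move* either selects an item $u\in E$ and reveals $\Phi(u)$, or is a pass, written $\bot$. Selecting an item a second time has no effect. A *policy* chooses moves using its observations and random coins independent of $\Phi$. Given a history with observation $\psi$, the law of $\Phi$ is therefore the prior conditioned on $\Phi\sim\psi$. In particular, the expected utility $f_{avg}(\pi)$ of a policy $\pi$ is the mean of $F$ at its final observation. Let $\pi^{opt}$ maximize $f_{avg}$ among policies that select at most $k\ge1$ items.

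For a function $h$ of partial realizations, let $P_uh$ be its expected value after the move $u$:
$$P_uh(\psi)=\mathbb E\big[h(\psi\cup\{(u,\Phi(u))\})\mid\Phi\sim\psi\big],\qquad P_\bot h=h.$$
These operators are linear and preserve inequalities. They also commute, since both $P_uP_vh(\psi)$ and $P_vP_uh(\psi)$ equal the conditional mean of $h$ after $u$ and $v$ have been revealed.

For a fixed probability vector $x$ on $E\cup\{\bot\}$, put $P_x=\sum_ux_uP_u$. This operator is also linear, preserves inequalities, and commutes with each $P_u$.

Let $V_j(\psi)$ be the largest expected utility attainable from $\psi$ in $j$ further moves. Conditioning on the first move gives the Bellman recursion
$$V_0=F,\qquad V_{j+1}=\max_{u\in E\cup\{\bot\}}P_uV_j.\tag{1}$$
We write $V=V_k$. Thus $V(\psi)$ allows $k$ further selections, however many items $\psi$ already contains, and $V(\emptyset)=f_{avg}(\pi^{opt})$.

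### 2.3. Adaptive Submodularity and Monotonicity

The conditional expected marginal utility of an item $u$ is
$$\Delta(u\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{u\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi]=P_uF(\psi)-F(\psi).$$
It is zero for $u\in\mathrm{dom}(\psi)$. A value oracle query returns one such number.

**Definition 1** (Golovin and Krause 2011a). The function $f$ is *adaptive submodular* if $\Delta(u\mid\psi')\le\Delta(u\mid\psi)$ whenever $\psi\subseteq\psi'$ and $u\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if $\Delta(u\mid\psi)\ge0$ for all $u$ and $\psi$.

Throughout, $f$ is adaptive submodular. We use the notation
$$\rho=1-\frac1k,\qquad G(\psi)=\max_{A\subseteq E,\ |A|\le k}\ \sum_{u\in A}\Delta(u\mid\psi),$$
with $\rho^0=1$ also when $k=1$.

## 3. Reanalyzing the Adaptive Random Greedy Policy

The policy $\pi^{arg}$ of Gotovos et al. (2015) pads $E$ with $2k-1$ dummy items whose marginal utility is always zero. Selecting a dummy is a pass.

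> **Algorithm 1: Adaptive Random Greedy Policy $\pi^{arg}$**
>
> Start with $\psi=\emptyset$ and repeat $k$ times:
> 1. Find $k$ items of largest marginal utility $\Delta(\cdot\mid\psi)$, dummies included.
> 2. Select one of them uniformly at random and update $\psi$.

Here is the main theorem.

**Theorem 1** (Tang 2021). *If $f$ is adaptive submodular, then $\pi^{arg}$ makes at most $nk$ queries and*
$$f_{avg}(\pi^{arg})\ge(1-1/k)^{k-1}f_{avg}(\pi^{opt})\ge\tfrac1e\,f_{avg}(\pi^{opt}).$$

*Proof.* Each of the $k$ rounds makes at most $n$ queries. For the ratio we prepare three lemmas. Adaptive submodularity enters only through the first.

**Lemma 1.** *Start any policy at $\psi$. Let $Y$ be the set of new items it selects and $\Psi$ its final observation. Conditioned on $\Phi\sim\psi$,*
$$0\le\mathbb E[F(\Psi)]\le F(\psi)+\mathbb E\Big[\sum_{u\in Y}\Delta(u\mid\psi)\Big].\tag{2}$$

*Proof.* When the policy selects a new item $u$ at an observation $\psi'\supseteq\psi$, the conditional expected change in $F$ is $\Delta(u\mid\psi')\le\Delta(u\mid\psi)$. Sum over these at most $n$ steps and take expectations. The lower bound holds because $F\ge0$. $\square$

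Applying (2) to a policy that attains $V(\psi)$ gives
$$V\le F+G.\tag{3}$$
Applying it to the policy that selects all of $N=\{u:\Delta(u\mid\psi)<0\}$ gives $\sum_{u\in N}\Delta(u\mid\psi)\ge-F(\psi)$. Hence, if $x_u\le1/k$ for all $u\in E$, then at every $\psi$,
$$P_xF(\psi)\ \ge\ F(\psi)+\frac1k\sum_{u\in N}\Delta(u\mid\psi)\ \ge\ \rho F(\psi).\tag{4}$$

The value function inherits every inequality of this form.

**Lemma 2.** *Fix $x$ and $c\ge0$. If $P_xF\ge cF$, then $P_xV_j\ge cV_j$ for all $j$.*

*Proof.* The case $j=0$ is the hypothesis. If the claim holds for $j$, then for every move $u$, (1) and commutativity give
$$P_xV_{j+1}\ \ge\ P_xP_uV_j\ =\ P_uP_xV_j\ \ge\ c\,P_uV_j.$$
Take the maximum over $u$. $\square$

The last lemma has a parameter $\alpha$ so that it also serves Section 4.

**Lemma 3.** *Let $0\le\alpha\le1$. Suppose $\pi$ makes $k$ moves, each drawn from a distribution $x$ that satisfies, at the current observation $\psi$,*
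$$\text{(a)}\quad x_u\le\frac1k\ \text{ for all }u\in E,\qquad\qquad\text{(b)}\quad\sum_{u\in E}x_u\Delta(u\mid\psi)\ge\frac\alpha k\,G(\psi).$$
*Then $f_{avg}(\pi)\ge\alpha\rho^{k-1}f_{avg}(\pi^{opt})$.*

*Proof.* Fix a history, with observation $\psi$ and next distribution $x$. By (b) and (3),
$$P_xF(\psi)\ \ge\ \Big(1-\frac\alpha k\Big)F(\psi)+\frac\alpha kV(\psi)\ \ge\ \rho F(\psi)+\frac\alpha kV(\psi).\tag{5}$$
Now hold the vector $x$ fixed. By (a), inequality (4) holds for this $x$ at *all* partial realizations. Lemma 2 therefore applies and gives
$$P_xV(\psi)\ge\rho V(\psi).\tag{6}$$
Define the potential with $t$ moves remaining by
$$H_0=F,\qquad H_t=\rho^tF+\frac{\alpha t}k\rho^{t-1}V\quad(t\ge1).$$
By linearity, (5) and (6) give $P_xH_t(\psi)\ge H_{t+1}(\psi)$. So if $\Psi^r$ is the observation after $r$ moves, then $\mathbb E[H_{k-r}(\Psi^r)]$ is nondecreasing in $r$. Thus
$$f_{avg}(\pi)=\mathbb E[H_0(\Psi^k)]\ge H_k(\emptyset)\ge\alpha\rho^{k-1}V(\emptyset).\qquad\square$$

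We can now finish the proof of the theorem. The policy $\pi^{arg}$ gives probability $1/k$ to each of $k$ items. Because dummies are available, the marginal utilities of these items sum to $G(\psi)$. Lemma 3 therefore applies with $\alpha=1$, and $\rho^{k-1}\ge1/e$. $\square$

## 4. Linear-Time Adaptive Policy

From now on let $k\le n$, since a larger budget is of no use. The policy $\pi^{lt}$ is Tang's adaptive version of the algorithm of Buchbinder et al. (2017). Its parameter is a sample size $m\in\{1,\dots,n\}$. Put $s=km/n\le m$, which need not be an integer.

> **Algorithm 2: Linear-Time Adaptive Policy $\pi^{lt}$**
>
> Start with $\psi=\emptyset$ and repeat $k$ times:
> 1. Draw a uniformly random $m$-element set $S\subseteq E$ and rank it by decreasing $\Delta(\cdot\mid\psi)$.
> 2. Draw $d$ uniformly from $(0,s]$, and let $u$ be the item of rank $\lceil d\rceil$.
> 3. If $\Delta(u\mid\psi)\ge0$, select $u$ and update $\psi$. Otherwise pass.

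**Theorem 2.** *Let $f$ be adaptive submodular, $0<\epsilon<1$, and $m\ge\min\{n,\ n/(4k\epsilon^2)\}$. Then $\pi^{lt}$ makes at most $km$ queries and*
$$f_{avg}(\pi^{lt})\ge\frac{1-\epsilon}e\,f_{avg}(\pi^{opt})\ge\Big(\frac1e-\epsilon\Big)f_{avg}(\pi^{opt}).$$
*For the smallest such $m$, the number of queries is at most $n/(4\epsilon^2)+k$.*

Tang's theorem is the case $m=\min\{n,\lceil 8nk^{-1}\epsilon^{-2}\ln\frac1{2\epsilon}\rceil\}$. Its guarantee is nontrivial only for $\epsilon<1/e$. In that range $8\ln\frac1{2\epsilon}>2$, so this sample size satisfies our hypothesis.

*Proof.* Each round makes $m$ queries, which gives both query bounds. For the ratio we verify the conditions of Lemma 3.

**Lemma 4.** *Every move of $\pi^{lt}$ satisfies (a), and satisfies (b) with $\alpha=1-\epsilon$.*

*Proof.* An item lies in $S$ with probability $m/n$. Given the ranked sample, its rank is drawn with probability at most $1/s$. Hence $x_u\le m/(ns)=1/k$, which is (a).

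For (b), give each item the weight $w_u=\max\{\Delta(u\mid\psi),0\}$, and write $w(A)=\sum_{u\in A}w_u$. Let $M$ consist of $k$ items of largest weight, so that $w(M)=G(\psi)$. Put
$$X=|S\cap M|,\qquad L=\max\{s,X\}\le m.$$
For $0<z\le m$, let $g(z)$ be the weight of the item of rank $\lceil z\rceil$ in $S$. Given $S$, the expected gain of the move is
$$\frac1s\int_0^sg(z)\,dz\ \ge\ \frac1L\int_0^Lg(z)\,dz\ \ge\ \frac{w(S\cap M)}L.$$
The first inequality holds because $g$ is nonincreasing. The second holds because $g\ge0$ and the $X$ largest weights in $S$ sum to at least $w(S\cap M)$.

Given $X$, the set $S\cap M$ is a uniformly random $X$-element subset of $M$, so its expected weight is $XG(\psi)/k$. Since $X/L=\min\{X,s\}/s$, we obtain
$$\sum_{u\in E}x_u\Delta(u\mid\psi)\ \ge\ \frac{\mathbb E[\min\{X,s\}]}s\cdot\frac{G(\psi)}k.\tag{7}$$

The variable $X$ is a sum of $k$ indicators, each of mean $m/n$. Their covariances are nonpositive: given that one item is sampled, another is sampled with probability $\frac{m-1}{n-1}\le\frac mn$. Thus $\mathbb E[X]=s$ and $\operatorname{Var}X\le s(1-m/n)$. The identity $2\min\{X,s\}=X+s-|X-s|$ and the Cauchy–Schwarz inequality give
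$$\frac{\mathbb E[\min\{X,s\}]}s=1-\frac{\mathbb E|X-s|}{2s}\ \ge\ 1-\frac{\sqrt{\operatorname{Var}X}}{2s}\ \ge\ 1-\sqrt{\frac{n-m}{4km}}\ \ge\ 1-\epsilon.\qquad\square$$

The theorem follows from Lemma 3 with $\alpha=1-\epsilon$. $\square$

## 5. Monotone Case: Cardinality Constraint

For monotone functions, Tang (2021) also studies the Adaptive Stochastic Greedy policy $\pi^{asg}$. In each of $k$ rounds, it selects the best item of a uniform sample of size $m=\min\{n,\lceil\frac nk\ln\frac1\epsilon\rceil\}$. It makes at most $n\ln\frac1\epsilon+k$ queries.

**Theorem 3** (Gotovos et al. 2015, Tang 2021). *Let $f$ be adaptive submodular and adaptive monotone. Then $\pi^{arg}$ has ratio $1-1/e$. Both $\pi^{asg}$ and $\pi^{lt}$, the latter with $m$ as in Theorem 2, have ratio $1-1/e-\epsilon$.*

*Proof.* Monotonicity gives $P_xF\ge F$ for every $x$, so $P_xV\ge V$ by Lemma 2. Consider a policy satisfying (b), and repeat the proof of Lemma 3 with
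$$H_t=\beta^tF+(1-\beta^t)V,\qquad\beta=1-\alpha/k.$$
The first inequality of (5) and $P_xV\ge V$ give $P_xH_t(\psi)\ge H_{t+1}(\psi)$. The ratio is therefore at least $1-\beta^k\ge1-e^{-\alpha}\ge\alpha(1-1/e)$.

We have already verified (b) for $\pi^{arg}$ and $\pi^{lt}$. The policy $\pi^{asg}$ is Algorithm 2 with $s$ replaced by $1$, and the derivation of (7) used only $0<s\le m$. So (b) holds with $\alpha=\Pr[X\ge1]$. This probability is $1$ if $m=n$, and otherwise it is at least $1-(1-k/n)^m\ge1-\epsilon$. $\square$

## 6. Monotone Case: Partition Matroid Constraint

Let $B_1,\dots,B_b$ be disjoint subsets of $E$. A feasible policy now selects at most $d_i$ items from each $B_i$, where $1\le d_i\le|B_i|$, and no other items. Let $\pi^{opt}$ be optimal under this constraint.

Tang's policy $\pi^{gasg}$ visits the blocks in turn and runs $\pi^{asg}$ on $B_i$ with budget $d_i$, keeping all earlier observations. Tang proves the ratio $\frac{1-1/e-\epsilon}{4-2/e-2\epsilon}$ under a stronger hypothesis called fully adaptive submodularity. Our lemmas let us use the classical locally greedy argument (Fisher et al. 1978; see Golovin and Krause 2011b for adaptive greedy under matroid constraints). It gives a better ratio without that hypothesis.

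**Theorem 4.** *If $f$ is adaptive submodular and adaptive monotone, then $\pi^{gasg}$ makes at most $n\ln\frac1\epsilon+n$ queries and $f_{avg}(\pi^{gasg})\ge\frac{1-\epsilon}{2-\epsilon}f_{avg}(\pi^{opt})$.*

*Proof.* Block $i$ costs at most $|B_i|\ln\frac1\epsilon+d_i$ queries, which gives the query bound.

Define $G_i$ like $G$, with ground set $B_i$ and budget $d_i$. If $\psi\subseteq\psi'$, then $G_i(\psi')\le G_i(\psi)$, because a maximizing set at $\psi'$ can be taken disjoint from $\mathrm{dom}(\psi')$.

Let $\Psi$ be the final observation. By the proof of Theorem 3, a round in block $i$ that starts at $\psi$ gains at least $(1-\epsilon)G_i(\psi)/d_i$ in expectation. Since $\psi\subseteq\Psi$, summing over the rounds gives
$$\mathbb E[F(\Psi)]\ge(1-\epsilon)\,\mathbb E\Big[\sum_iG_i(\Psi)\Big].\tag{8}$$

Now let $V=V_{(d_1,\dots,d_b)}$, where the value functions for budget vectors $\mathbf j$ satisfy
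$$V_{\mathbf j}=\max\big(\{F\}\cup\{P_uV_{\mathbf j-\mathbf 1_i}:\ j_i>0,\ u\in B_i\}\big)$$
and $\mathbf 1_i$ is the $i$th unit vector. Lemma 1 gives $V\le F+\sum_iG_i$. The proof of Lemma 2, by induction on $\sum_i j_i$ with $c=1$, gives $P_xV\ge V$ for all $x$. Hence $\mathbb E[V(\Psi)]\ge V(\emptyset)$. Substituting these two facts in (8),
$$f_{avg}(\pi^{gasg})\ge(1-\epsilon)\big(f_{avg}(\pi^{opt})-f_{avg}(\pi^{gasg})\big).$$
Rearranging completes the proof. $\square$

## 7. Conclusion

A move that gives each item probability at most $1/k$ retains, in expectation, a fraction $1-1/k$ of the current utility. Because selections commute, it retains the same fraction of the optimal value. Together with the usual greedy estimate, this gives the ratio $1/e$, and a variance bound extends the argument to $1/e-\epsilon$ with $O(n\epsilon^{-2})$ queries. We do not know whether this dependence on $\epsilon$ is necessary for $\pi^{lt}$.
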